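# How Many Observations per Period Are Needed to Measure the Predictability of a Distribution?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let bounded densities on an interval follow a stable functional autoregression, and suppose that we see $N\ge2$ conditionally independent draws from each of $T$ of them. We study the $R^2$ of a moment or tail probability, the share of its variance explained by the preceding density. Let the densities have smoothness $s>0$ and the impulse response function smoothness $\beta\ge0$. If $\beta>1/4$, two draws per period suffice for estimation at rate $T^{-1/2}$. If $\beta<1/4$, this rate is attainable uniformly if and only if $N$ is at least of order $T^{(1-4\beta)/(8(s+\beta))}$, and we determine the minimax rate for every $N$ within a factor of order less than $\sqrt{\ln T}$. No eigenvalue gaps or lower bounds on eigenvalues are assumed. If the variance operator is injective, an estimator that uses neither $s$ nor $\beta$ is asymptotically normal, provided that $\beta>1/4$ or that $N$ exceeds the threshold by a factor $\ln T$.

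*JEL classification codes:* C13, C14, C22

*Key words and phrases:* distributional dynamics, repeated cross sections, functional autoregression, variance decomposition, minimax rate, random determinants, information percolation

## 1. Introduction

The main reason to model a whole distribution over time is that a few of its moments may miss part of its dynamics. Whether they do is a quantitative question, familiar in macroeconomics from Krusell and Smith (1998). To answer it, we must measure how much the entire current distribution predicts.

Hu, Park and Qian (2025), henceforth HPQ, propose such a measure. They model densities by a functional autoregression (FAR), attach a coefficient of determination $R_v^2$ to each moment or tail probability, and decompose it over past moments. Several of their main empirical findings are statements about these quantities. Their theory gives consistency, but no rate or limit distribution for $R_v^2$. It also requires the number $N$ of observations per period to exceed $T^{2/r}$, where $T$ is the number of periods and $N^{-r}$ is the mean squared error of a density estimate. For twice differentiable densities this means more than $T^{5/2}$ observations. In their applications $N$ is below $10T$.

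This paper finds how many observations are needed when the densities are bounded and the draws are conditionally independent. Let $s>0$ be the smoothness of the densities and $\beta$ that of the impulse response function. For $\beta<1/4$, we prove that $R_v^2$ can be estimated at the rate available with observed densities if and only if $N$ is at least of order
$$N_*=T^{\frac{1-4\beta}{8(s+\beta)}}.$$
For $s=2$, with no smoothness imposed on the response, the threshold is $T^{1/16}$. For $\beta>1/4$, two observations per period are enough. Below the threshold we find the minimax rate within a factor of order less than $\sqrt{\ln T}$, and show that it is not a pure power. Under an injectivity condition and a slightly stronger requirement on $N$, we also obtain confidence intervals for $R_v^2$ and for the part of it that a given number of moments leaves out.

The estimator splits each cross section in two and runs a ridge regression in which one half instruments the other. The matrix to be inverted is not symmetric, and its noise need not be small in operator norm. However, the residual variance is a ratio of two exactly unbiased determinants, whose variances we bound using only second moments. For the lower bound we hide part of the predictable variance in a chain of weak factors, and show that information about it must percolate along the whole chain.

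The theory of FAR, developed by Bosq (2000), Mas (2007), Caponera and Panaretos (2022) and Mas and Roche (2026), among others, deals mainly with the operator and with forecasts. Szabó et al. (2016) and Bachoc et al. (2023) bound the error of regressions on sampled distributions. For fixed $N$, our problem resembles inference on a functional of a nonparametric instrumental regression. There Bennett et al. (2023) avoid conditions on ill-posedness, but require a critical radius $o(T^{-1/3})$, which for a Sobolev ball means $\beta>1$. Thresholds at smoothness $1/4$ are known for other functionals from Bickel and Ritov (1988) and Robins et al. (2008). Closest in spirit are Kong and Valiant (2018), who show that explained variance can be estimated from samples too small for prediction. Their regressors are observed exactly. We know of no earlier result giving the necessary and sufficient size of the cross sections for $R_v^2$.

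Several ingredients are borrowed. Treating cross-sectional averages as mismeasured variables goes back to Deaton (1985), and using a replicate as an instrument is classical. Chen, Cheng and Fan (2021) show the benefits of asymmetric noise. Unbiased determinants are exploited by Dereziński and Mahoney (2019), and characteristic polynomials are controlled through second moments by Bordenave, Chafaï and García-Zelada (2022). Our bias reduction uses polynomial acceleration, as in Brakhage (1987) and Kong and Valiant (2018). The percolation inequality is due to Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020). The chain of factors is modeled on the tridiagonal example of Nesterov (2004).

Section 2 states the model and two lemmas. Section 3 introduces the estimator and gives the minimax results. Section 4 treats inference and compares measuring predictability with forecasting. Section 5 concludes, and the proofs are in the Appendix.

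## 2. The Model and Preliminaries

### 2.1 The Model

Let $(f_t)$ be a stationary sequence of random densities on $[0,1]$. The deviations $w_t=f_t-\mathbb Ef$ lie in $H=\{h\in L^2:\langle1,h\rangle=0\}$. As in HPQ, they satisfy
$$w_t=Aw_{t-1}+\varepsilon_t,$$
where $A$ is a compact operator on $H$ and $(\varepsilon_t)$ is i.i.d. with mean zero. Let $Q$ and $\Sigma$ be the variance operators of $w_t$ and $\varepsilon_t$. We write $h\otimes h'$ for the operator $\langle h',\cdot\rangle h$.

Fix $v\in H$ with $\|v\|=1$, for instance a centered and scaled power or tail indicator. Our object is
$$R_v^2=1-\sigma^2/q,\qquad \sigma^2=\langle v,\Sigma v\rangle,\qquad q=\langle v,Qv\rangle .$$
It is the coefficient of determination in the regression
$$\langle v,f_t\rangle=\langle g,f_{t-1}\rangle+\langle v,\varepsilon_t\rangle,\qquad g=A^*v+\langle v-A^*v,\mathbb Ef\rangle\,1. \tag{1}$$
The function $A^*v$ is the impulse response function of HPQ.

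Let $\phi_1=1$ and $\phi_k(x)=\sqrt2\cos((k-1)\pi x)$ for $k\ge2$. For real $r$, define the Sobolev norm by $\|h\|_r^2=\sum_kk^{2r}\langle h,\phi_k\rangle^2$.

**Assumption 1.** For constants $s,\beta\ge0$ and $M$,

(a) $\sum_{k\ge0}\|A^k\|\le M$, $f_t\le M$ a.s., and $q\ge1/M$,

(b) $\mathbb E\langle h,f_t\rangle^2\le M\|h\|_{-s}^2$ for all $h\in L^2$, and

(c) $\|A^*v\|_\beta\le M$.

We denote this class of models by $\mathcal P(s,\beta,M)$. Part (b) holds whenever $\mathbb E\|f_t\|_s^2\le M$. Part (a) already implies (b) with $s=0$ and (c) with $\beta=0$. The eigenvalues of $Q$ may be repeated, decay arbitrarily fast or vanish, and its eigenfunctions need not be the $\phi_k$.

**Assumption 2.** We observe $X_{ti}$ for $t\le T$ and $i\le N$, where $N\ge2$. Given the whole sequence $(f_t)$, these are independent and $X_{ti}$ has density $f_t$.

The condition $N\ge2$ cannot be dropped. With one draw per period, an i.i.d. mean zero perturbation of $f_t$ in the kernel of $A$ can change $R_v^2$ without changing the law of the data.

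### 2.2 Some Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms of a matrix. A prime on a vector or matrix denotes transposition without conjugation. The first lemma underlies all our upper bounds.

**Lemma 1.** *Let $Z_1,Z_2$ be real random $n\times d$ matrices with common mean $Z$. Suppose that their $2n$ rows are independent, with covariance matrices at most $\Delta^2/n$ for a positive diagonal matrix $\Delta$. Let $B$ be a real or complex symmetric matrix such that $G=(B+Z'Z)^{-1}$ exists, and suppose that*
$$\chi=\frac2n\Big(\|I-ZGZ'\|_{\rm HS}\|\Delta G\Delta\|_{\rm HS}+\|ZG\Delta\|_{\rm HS}^2\Big)<1 .$$
*Then $D=\det(B+Z_2'Z_1)/\det(B+Z'Z)$ satisfies $\mathbb ED=1$ and $\mathbb E|D-1|^2\le\chi/(1-\chi)$.*

The second is a form of the known information percolation inequality.

**Lemma 2.** *Let the vertices of a finite multigraph carry independent uniform signs, except that a vertex $o$ has sign $+1$. On each edge $e$ we observe the product of the signs at its ends, multiplied by an independent sign with mean $\kappa_e$. Let $P_\pm$ be the laws of the observations given that another vertex $o'$ has sign $\pm1$. Then*
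$$\mathrm{TV}(P_+,P_-)^2\le2\,\mathbb P(o\text{ is connected to }o'),$$
*where each edge $e$ is retained independently with probability $\kappa_e^2$.*

## 3. Estimation

### 3.1 Error Variance from Two Half Samples

Split each cross section into halves of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Let $\hat f_{it}(h)$ be the average of a function $h$ over half $i$ at date $t$. We estimate $q$ by the sample covariance $\hat q$ of $\hat f_{1t}(v)$ and $\hat f_{2t}(v)$. The difficulty lies in estimating $\sigma^2$.

Let $n=\lfloor(T-1)/2\rfloor$, and let $\mathcal T$ be either $\{2,4,\dots,2n\}$ or $\{3,5,\dots,2n+1\}$. For an integer $d$, which may exceed $n$, define
$$F_i=n^{-1/2}\big(\hat f_{i,t-1}(\phi_k)\big)_{t\in\mathcal T,\,k\le d},\qquad y_i=n^{-1/2}\big(\hat f_{it}(v)\big)_{t\in\mathcal T}.$$
Let $F$ and $y$ be the same arrays computed from the true densities. Given $(f_t)$, the $2n$ rows of $(F_1,y_1)$ and $(F_2,y_2)$ are independent. Their means are the rows of $(F,y)$, and their covariances are at most $\nu I/n$ with $\nu=3M/N$.

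For a positive definite penalty matrix $\Lambda$, let
$$\hat\sigma_\Lambda^2=y_2'y_1-y_2'F_1(\Lambda+F_2'F_1)^{-1}F_2'y_1=y_2'(I+F_1\Lambda^{-1}F_2')^{-1}y_1. \tag{2}$$
An estimator is set to zero whenever an inverse in its definition fails to exist. We compare (2) with ridge regression on the true densities, for which
$$G=(\Lambda+F'F)^{-1},\quad b=GF'y,\quad e=y-Fb,\quad \sigma_\Lambda^2=y'(I-FGF')y=|e|^2+b'\Lambda b .$$
Put $e_i=y_i-F_ib$ and
$$V=e_2'e_1-e'e,\qquad D=\frac{\det(\Lambda+F_2'F_1)}{\det(\Lambda+F'F)},\qquad \gamma=\nu\Big(\frac{\|G\|_{\rm HS}}{\sqrt n}+\frac{\|FG\|_{\rm HS}^2}{n}\Big).$$

**Theorem 3.** *Let $(F,y)$ be any nonrandom array. Suppose that $(F_1,y_1)$ and $(F_2,y_2)$ have mean $(F,y)$, and that their $2n$ rows are independent with covariances at most $\nu I/n$. If $\gamma\le1/12$ and $\nu,|b|,|y|,\|F\|_{\rm HS}\le J$, then*
$$\mathbb E(D-1)^2\le4\gamma,\qquad \mathbb EV^2\le C_J/n,\qquad \mathbb E\big|D(\hat\sigma_\Lambda^2-\sigma_\Lambda^2-V)\big|\le C_J\sqrt{\gamma/n},$$
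*where $C_J$ depends only on $J$.*

When $\gamma$ is small, the residual variance of the infeasible regression is therefore recovered with error of order $n^{-1/2}$, whatever the number of regressors. The main requirement is that $\|\Lambda^{-1}\|_{\rm HS}^2$ be small relative to $N^2T$, which is the order of the number of pairs of observations sharing a date.

### 3.2 Optimal Accuracy

Fix $\alpha\in(0,1/4]$ and define the minimax accuracy
$$\mathcal E(N,T)=\inf\Big\{x>0:\ \inf_{\hat R}\ \sup_{\mathcal P(s,\beta,M)}\mathbb P\big(|\hat R-R_v^2|>x\big)\le\alpha\Big\},$$
where $\hat R$ ranges over all estimators. Let
$$a=\frac{2(s+\beta)}{1+4s},\qquad \rho=(N^2T)^{-a},\qquad \ell=\ln\big(\mathrm e+\sqrt T\rho\big).$$

**Theorem 4.** *Let Assumption 2 hold, let $s>0$, and let $M$ exceed a constant depending on $v,s,\beta$. There are positive constants $c,C,T_0$, depending only on $v,s,\beta,M,\alpha$, such that the following hold for all $N\ge2$ and $T\ge T_0$.*

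*(a) If $\beta>1/4$, then $cT^{-1/2}\le\mathcal E(N,T)\le CT^{-1/2}$.*

*(b) If $0\le\beta<1/4$, then*
$$c\Big(\frac1{\sqrt T}+\frac{\rho}{\ell^{\,2+a}}\Big)\le\mathcal E(N,T)\le C\Big(\frac1{\sqrt T}+\frac{\rho}{\ell^{\,2}}\Big).$$

*The lower bound $cT^{-1/2}$ holds even if the densities are observed.*

In part (b) we have $a<1/2$, so the bounds differ by a factor of order less than $\sqrt{\ln T}$. The upper bounds are attained by linear combinations of the estimators (2), with penalties depending on $s,\beta,M,\alpha$. The gain $\ell^{-2}$ comes from extrapolating in the penalty, and uses the positivity of the variance operator.

Since $\sqrt T\rho=(N_*/N)^{2a}$, the logarithm $\ell$ is bounded at the threshold. The next result follows at once, and has no logarithmic gap.

**Corollary 5.** *Under the conditions of Theorem 4(b), a sequence $N=N_T$ satisfies $\mathcal E(N,T)=O(T^{-1/2})$ if and only if $\liminf N/N_*>0$.*

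The proof of Theorem 4 shows that the corollary also holds if Assumption 1(b) is strengthened to $\mathbb E\|f_t\|_s^2\le M$.

## 4. Analysis of Predictability

### 4.1 Inference on the Moment Decomposition

For inference we use a penalty that involves no unknown constants:
$$d=N^2T,\qquad \Lambda=T^{-1/2}\,\mathrm{diag}(\lambda_k),\qquad\lambda_k=1+\frac{\sqrt k\,\ln k}{N}.$$
Let $\hat\sigma^2$ be the average of $2\hat\sigma_\Lambda^2-\hat\sigma_{2\Lambda}^2$ over the two choices of $\mathcal T$, and set $\hat R_v^2=1-\hat\sigma^2/\hat q$.

Let $R_{v,j}^2$ be the $R^2$ of the linear projection of $\langle v,f_t\rangle$ on the first $j$ moments of $f_{t-1}$. In the notation of HPQ, it equals $\pi_v(1)+\dots+\pi_v(j)$. Thus $R_v^2-R_{v,j}^2$ is what a linear model in $j$ moments misses. The quantity $R_{v,j}^2$ is a function of finitely many covariances. We define $\hat R_{v,j}^2$ by replacing each of them with a sample covariance across the two halves, as for $\hat q$.

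**Theorem 6.** *Let Assumptions 1 and 2 hold for a fixed model with $s+\beta>0$, and let $Q$ be injective on $H$. Suppose that either $\beta>1/4$, or $\beta\le1/4$ and $N\ge cN_*\ln T$ for some $c>0$. Then, as $T\to\infty$,*
$$\hat\sigma^2=\frac1T\sum_{t=2}^T\eta_{1t}\eta_{2t}+o_p(T^{-1/2}),\qquad \eta_{it}=\hat f_{it}(v)-\hat f_{i,t-1}(g). \tag{3}$$
*If moreover $N$ is fixed or tends to infinity, then for every fixed $j$ the vector*
$$\sqrt T\big(\hat R_v^2-R_v^2,\ \hat R_{v,1}^2-R_{v,1}^2,\dots,\hat R_{v,j}^2-R_{v,j}^2\big)$$
*is asymptotically normal with mean zero. When $N\to\infty$, the limit is the one obtained from sample covariances of the true densities and innovations. Estimators computed on a fixed number of disjoint consecutive blocks of equal length are asymptotically independent.*

Injectivity of $Q$ is also assumed by HPQ. Expansion (3) says that not knowing the response function costs nothing to first order.

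The last assertion allows us to use the method of Ibragimov and Müller (2010). Compute the estimator on each of $B\ge2$ blocks, and form the usual Student interval with $B-1$ degrees of freedom. This interval is asymptotically exact for $R_v^2$, for $\pi_v(j)$ and for $R_v^2-R_{v,j}^2$, whenever the corresponding limiting variance is positive.

### 4.2 Comparison with Forecasting

One might try to estimate $R_v^2$ by fitting a response function $\hat g$ and evaluating its forecasts on independent data. Even with the densities observed at the evaluation stage, this understates $R_v^2$ by $\langle\hat g-A^*v,Q(\hat g-A^*v)\rangle/q$.

**Theorem 7.** *Let Assumption 2 hold with $N$ fixed, and let $M$ be sufficiently large. For some $c>0$ and all large $T$,*
$$\inf_{\hat g}\sup_{\mathcal P(s,\beta,M)}\mathbb E\langle\hat g-A^*v,Q(\hat g-A^*v)\rangle\ge c\,T^{-\frac{1+2s+2\beta}{3+4s+2\beta}}.$$

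The bound is of larger order than $T^{-1/2}$ exactly when $\beta<1/2$. Hence, for fixed $N$ and $1/4<\beta<1/2$, predictability can be measured at rate $T^{-1/2}$, although in the worst case no fitted linear forecast comes that close to attaining it.

## 5. Conclusions

The predictability of a distribution can be measured from cross sections far too small to reveal the individual densities. Under conditionally independent sampling, two observations per period suffice when the response has more than a quarter of a derivative. For rougher responses, order $N_*$ observations are necessary and sufficient.

We have not closed the factor $\ell^a$ in Theorem 4(b), nor determined the exact rate at $\beta=1/4$. Theorem 6 is pointwise in the model. Assumption 2 excludes panels with persistent individual effects and serially dependent intra-period observations, which need a separate analysis.

## Appendix: Mathematical Proofs

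We use the following *comparison principle*. Let $\Phi$ be affine in each of several independent random vectors. Then $\mathbb E\Phi$ is its value at their means. Moreover, $\mathbb E|\Phi|^2$ does not decrease if one vector is replaced by an independent vector with the same mean and a larger covariance. Both facts follow by conditioning on the other vectors.

**Proof of Lemma 1.** After rescaling columns we may take $\Delta=I$. We have $\det(B+Z_2'Z_1)=\det(L+\Xi)$, where
$$L=\begin{pmatrix}I&Z\\-Z'&B\end{pmatrix},\quad \Xi=\begin{pmatrix}0&Z_1-Z\\-(Z_2-Z)'&0\end{pmatrix},\quad L^{-1}=\begin{pmatrix}I-ZGZ'&-ZG\\GZ'&G\end{pmatrix}. \tag{4}$$
The determinant is affine in each row of $Z_1$ and of $Z_2$. So $\mathbb ED=1$, and to bound the variance we may take the entries of $Z_i-Z$ to be independent $\mathbb N(0,1/n)$. By the Cauchy–Binet formula,
$$D=\det(I+L^{-1}\Xi)=\sum_{|\mathsf I|=|\mathsf J|}\det(L^{-1})_{\mathsf J\mathsf I}\,\det\Xi_{\mathsf I\mathsf J}.$$
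Distinct minors of $\Xi$ are orthogonal, because they involve distinct square-free monomials. A nonzero minor of order $m$ is, up to sign, a product of minors of orders $i$ and $m-i$ of the two off-diagonal blocks. Its second moment is $i!(m-i)!/n^m\le m!/n^m$.

For such a minor, $\mathsf I$ and $\mathsf J$ together contain $m$ indices from each block, counted with multiplicity. Hence $\det(L^{-1})_{\mathsf J\mathsf I}$ is unchanged if the diagonal blocks of $L^{-1}$ are multiplied by $x>0$ and $1/x$, respectively. The infimum over $x$ of the squared Hilbert–Schmidt norm of the resulting matrix is $n\chi$.

For any matrix $R$, the squared moduli of the minors of order $m$ sum to the $m$th elementary symmetric function of its squared singular values, which is at most $\|R\|_{\rm HS}^{2m}/m!$. Therefore $\mathbb E|D-1|^2\le\sum_{m\ge1}\chi^m$. ∎

**Proof of Lemma 2.** We recall the argument of Polyanskiy and Wu (2020). Let $\iota$ be the sign at $o'$. Let $X$ be the product of signs on an edge $e$, $Y$ its noisy version, and $W$ the other observations. The strong data processing inequality for the binary symmetric channel (Ahlswede and Gács, 1976) gives
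$$I(\iota;Y\mid W)\le\kappa_e^2\,I(\iota;X\mid W),$$
where $I$ denotes mutual information. The right side is the information gained by seeing $X$ with probability $\kappa_e^2$ and nothing otherwise.

Replace the observations in this way, one edge at a time. If $o'$ is then not connected to $o$, flipping all signs in its cluster shows that the observations are independent of $\iota$. The original information is thus at most $\ln2$ times the connection probability. By Pinsker's inequality it is at least $\mathrm{TV}(P_+,P_-)^2/2$. ∎

**Proof of Theorem 3.** Since $0\le FGF'\le I$, Lemma 1 applies to $F_1,F_2,\Lambda$ with $\chi\le2\gamma$. This gives the first bound. Let $\nu_1=2\nu(1+|b|^2)$. The rows of $Z_i=(F_i,e_i)$ have covariances at most $\mathrm{diag}(2\nu I,\nu_1)/n$. In particular $\mathbb EV^2\le(2\nu_1|e|^2+\nu_1^2)/n$, which is the second bound.

For the third, put $Z=(F,e)$ and
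$$B_\kappa=\begin{pmatrix}\Lambda&-\Lambda b\\-b'\Lambda&\kappa-e'e\end{pmatrix},\qquad U=\det(B_0+Z_2'Z_1)\det G .$$
Since $F'e=\Lambda b$, we have $B_\kappa+Z'Z=\mathrm{diag}(G^{-1},\kappa)$. Also
$$B_0+Z_2'Z_1=\begin{pmatrix}I&0\\-b'&1\end{pmatrix}\begin{pmatrix}\Lambda+F_2'F_1&F_2'y_1\\y_2'F_1&y_2'y_1-\sigma_\Lambda^2\end{pmatrix}\begin{pmatrix}I&-b\\0&1\end{pmatrix}.$$
Hence $U=D(\hat\sigma_\Lambda^2-\sigma_\Lambda^2)$ when $D\ne0$. Since $U-DV=(U-V)-(D-1)V$, it suffices to prove that
$$\mathbb E(U-V)^2\le C_J\gamma/n. \tag{5}$$
By the comparison principle, we may take the entries of $Z_i-Z$ to be independent Gaussians, with variance $2\nu/n$ in the first $d$ columns and $\nu_1/n$ in the last.

Temporarily multiply the variances in the first $d$ columns by $\mu=1/(12\gamma)\ge1$, and take $\kappa=20(|e|^2+\nu_1)/\sqrt n$. In Lemma 1, applied to $Z_1,Z_2,B_\kappa$, we have
$$\chi\le\frac2n\Big[\Big(\sqrt n+\frac{|e|^2}\kappa\Big)\Big(2\mu\nu\|G\|_{\rm HS}+\frac{\nu_1}\kappa\Big)+2\mu\nu\|FG\|_{\rm HS}^2+\frac{\nu_1|e|^2}{\kappa^2}\Big]\le4.2\mu\gamma+0.11<\frac12 .$$
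The ratio of determinants is $U/\kappa+D$, so this variable has mean one and variance at most one. The same holds for $D$, for which $\chi\le4\mu\gamma=1/3$. Thus $\mathbb EU^2\le4\kappa^2$ under the inflated variances.

Expand $U$ in square-free monomials of the noise entries, which are orthogonal. Write $U=U_0+U_1$, where $U_0$ collects the monomials involving only the last column. Inflation multiplies the second moment of each monomial in $U_1$ by at least $\mu$. Without inflation, therefore,
$$\mathbb EU_1^2\le4\kappa^2/\mu\le C_J\gamma/n.$$
Setting $F_1=F_2=F$ gives $U_0=V-(e_2-e)'FGF'(e_1-e)$. Consequently
$$\mathbb E(U_0-V)^2=\frac{\nu_1^2\|FGF'\|_{\rm HS}^2}{n^2}\le\frac{\nu_1^2\|F\|_{\rm HS}^2}{\nu}\,\frac\gamma n\le C_J\frac\gamma n .$$
This proves (5). ∎

**Auxiliary bounds.** Here and in the proof of Theorem 4, $O_p$ is uniform over $\mathcal P(s,\beta,M)$, $N$ and $d$.

For $p\le d$, let $g_p\in\mathbb R^d$ consist of the first $p$ coefficients of $g$, followed by zeros. We identify coefficient vectors with functions. By (1), $y=Fg_p+r_p+u$, where $r_p$ and $u$ have entries $n^{-1/2}\langle g-g_p,f_{t-1}\rangle$ and $n^{-1/2}\langle v,\varepsilon_t\rangle$.

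We have $\|g\|_\beta\le C$ and $\|F\|_{\rm HS}^2,|y|^2\le M$. The innovations are bounded and independent of the past, so
$$\mathbb E|F'u|^2\le\frac CT,\qquad \mathbb E(r_p'u)^2\le\frac CT\mathbb E|r_p|^2,\qquad \mathbb E|r_p|^2\le Mp^{-2(s+\beta)}\|g-g_p\|_\beta^2. \tag{6}$$
Since $w_{t+j}-A^jw_t$ is independent of $w_t$, the autocovariances at lag $j$ of $f_t$ and of $f_t\otimes f_t$ are $O(\|A^j\|)$. Together with the conditional independence of the halves, this gives
$$|u|^2-\sigma^2,\quad \hat q-q,\quad \|F'F-\mathbb EF'F\|_{\rm HS}\ =\ O_p(T^{-1/2}). \tag{7}$$

Completing the square in the ridge criterion gives $b-g_p=Gz$ and
$$\sigma_\Lambda^2=|u+r_p|^2+g_p'\Lambda g_p-z'Gz,\qquad z=F'(u+r_p)-\Lambda g_p. \tag{8}$$
This identity of rational functions also holds for complex diagonal $\Lambda$. For real $\Lambda\ge\tau I$, we have
$$\tau|b-g_p|^2\le z'Gz\le3\big(u'FGF'u+|r_p|^2+g_p'\Lambda G\Lambda g_p\big)\le3\Big(\frac{|F'u|^2}\tau+|r_p|^2+g_p'\Lambda g_p\Big) \tag{9}$$
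and
$$\gamma\le C\Big(\frac{\|\Lambda^{-1}\|_{\rm HS}}{N\sqrt T}+\frac1{T\tau^2}\Big). \tag{10}$$

**Proof of Theorem 4: upper bounds.** By (7), it suffices to estimate $\sigma^2$. Let $K\ge1$ be a large constant, chosen according to $\alpha$.

For (a), take $d=p=T$, $\tau=KT^{-1/2}$ and $\Lambda=\tau\,\mathrm{diag}(k^{2\beta})$. By (6)–(9), $\sigma_\Lambda^2=\sigma^2+O_p(T^{-1/2})$ and $|b|=O_p(1)$. By (10), $\gamma\le C/K$. Apply Theorem 3 conditionally on $(f_t)$. With probability at least $1-C/K$ we have $D\ge1/2$, and on this event $\hat\sigma_\Lambda^2-\sigma_\Lambda^2=O_p(T^{-1/2})$.

For (b), set
$$p=\lceil(N^2T)^{1/(1+4s)}\rceil,\qquad \tau=K\max(\rho,T^{-1/2}),\qquad m=\lceil c_1\ell\rceil,\qquad W=2^{s+\beta},$$
where $c_1\in(0,1]$ is chosen in Step 5. Let $J$ be the least integer with $W^J\ge m$, and take $d=2^Jp$. Put $j(k)=0$ for $k\le p$, and $j(k)=j$ for $2^{j-1}p<k\le2^jp$. Consider the penalties
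$$\Lambda(x,\theta)=x\tau\,\mathrm{diag}\big(k^{2\beta}\theta^{-j(k)}\big),$$
and index $\sigma_\Lambda^2$, $\hat\sigma_\Lambda^2$ and $D$ by $(x,\theta)$. We estimate at small $\theta$, extrapolate to $\theta=1$, and then extrapolate in $x$. Note that
$$p^{-2(s+\beta)}\le\rho,\qquad p^{1/2-2\beta}\le CN\sqrt T\rho,\qquad W^J\le Wm\le C\sqrt T\tau/K. \tag{11}$$

*Step 1: complex penalties.* Let $\Omega=\tau^{-1/2}\mathrm{diag}(k^{-\beta}\theta^{j(k)/2})$, for either square root of $\theta$, and let $\tilde F=F\Omega$. Then $\tilde F\tilde F'=\sum_{j=0}^J\theta^jS_j$ with $S_j\ge0$. By Assumption 1(b), (7) and (11),
$$\sum_{j=1}^JW^j\|S_j\|\le\frac1\tau\sum_{j=1}^JW^j\Big(M(2^{j-1}p)^{-2(s+\beta)}+\|F'F-\mathbb EF'F\|_{\rm HS}\Big)=\frac{O_p(1)}K,$$
where the $O_p(1)$ does not depend on $K$. For large $K$, the sum is at most $1/16$ with probability at least $1-\alpha/4$. We work on this event, which depends only on $(f_t)$.

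Let $\operatorname{Re}x\ge1/2$ and $|\theta|\le W$. The first $p$ columns of $\tilde F$ are real, and the others form a matrix of norm at most $1/4$. So
$$\begin{pmatrix}I&\tilde F\\-\tilde F'&xI\end{pmatrix}$$
is within $1/4$ of a matrix whose Hermitian part is at least $I/2$. Its inverse therefore has norm at most 4. By the block formula in (4), with $\tilde G=(xI+\tilde F'\tilde F)^{-1}$,
$$\|\tilde G\|,\quad\|\tilde F\tilde G\|,\quad\|I-\tilde F\tilde G\tilde F'\|\ \le\ 4,\qquad G=\Omega\tilde G\Omega. \tag{12}$$
In particular, the functions
$$\sigma^2(x,\theta)=xy'(xI+F\Omega^2F')^{-1}y,\qquad D(x,\theta)=\frac{\det(xI+F_1\Omega^2F_2')}{\det(xI+F\Omega^2F')}$$
are analytic on this region.

*Step 2: sampling error.* For $|\theta|\le2/3$, we have $\|\Omega^2\|_{\rm HS}^2\le C\tau^{-2}p^{1-4\beta}$, because $\sum_j(8/9)^j<\infty$. By (12) and Hölder's inequality for Schatten norms,
$$\|G\|_{\rm HS}\le4\|\Omega^2\|_{\rm HS},\qquad\|FG\|_{\rm HS}\le4\sqrt M/\tau,\qquad \|I-FGF'\|_{\rm HS}\le4\sqrt n.$$
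Lemma 1 and (11) now give $\mathbb E(|D(x,\theta)-1|^2\mid f)\le C/K$ on the torus $|x-3/2|=1$, $|\theta|=2/3$.

By Cauchy's formula, the supremum of $|D-1|$ over $[1,2]\times[0,1/2]$ is at most eight times its average on this torus. For large $K$, outside an event of probability at most $\alpha/4$, we thus have $D\ge1/2$ on the whole rectangle.

On this rectangle, with $\theta>0$, (9) bounds $|b|$ by a single $O_p(1)$ variable, and (10) gives $\gamma\le1/12$. By Theorem 3, on the two events just described,
$$\sum_i c_i\big[\hat\sigma^2(x_i,\theta_i)-\sigma^2(x_i,\theta_i)\big]=O_p\Big(T^{-1/2}\sum_i|c_i|\Big) \tag{13}$$
for any nonrandom weights and any nonrandom nodes in $[1,2]\times(0,1/2]$. From now on $K$ is fixed.

*Step 3: extrapolation in $\theta$.* For $x\in[1,2]$ and $|\theta|=W$, (8) and (12) give
$$|z'Gz|\le5\big(|r_p|+|\tilde F'u|+2\sqrt\tau\|g\|_\beta\big)^2 .$$
Here $|\tilde F'u|^2\le W^J|F'u|^2/\tau=O_p(\tau)$ by (6) and (11). Hence $\sup|\sigma^2(x,\theta)-|u|^2|=O_p(\tau)$ on this set.

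For an integer $m'$, let $\theta_i=i/(2m')$ for $i\le m'$. Let $c_i'=\prod_{j\ne i}(1-\theta_j)/(\theta_i-\theta_j)$ be the Lagrange weights for evaluation at 1. Since $(i-1)!(m'-i)!\ge(m'-1)!/2^{m'-1}$, we have $\sum|c_i'|\le C^{m'}$. For an analytic function $\varphi$, Hermite's formula reads
$$\varphi(1)-\sum_ic_i'\varphi(\theta_i)=\frac1{2\pi\mathrm i}\oint_{|\theta|=W}\prod_i\frac{1-\theta_i}{\theta-\theta_i}\,\frac{\varphi(\theta)}{\theta-1}\,d\theta .$$
As $(1-\theta_i)/(W-\theta_i)\le1/W$, we conclude that
$$\sup_{x\in[1,2]}\Big|\sum_ic_i'\sigma^2(x,\theta_i)-\sigma^2(x,1)\Big|=O_p(\tau W^{-m'}). \tag{14}$$

*Step 4: extrapolation in $x$.* Let $P$ be the polynomial of degree $m-1$ with $P(\sin^2\vartheta)=\sin^2(m\vartheta)/(m\sin\vartheta)^2$. On $[0,1]$ we have $0\le P(t)\le1$ and $tP(t)\le m^{-2}$. Since $1-2m^2tP(t)$ is the $m$th Chebyshev polynomial evaluated at $1-2t$, the absolute coefficients of $P$ sum to at most $6^m$. With $x_j=1+j/m$, define $\mathcal R$ and its partial fraction coefficients by
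$$\mathcal R(\lambda)=P\Big(\frac\lambda{2+\lambda}\Big)\frac{(1+\lambda/2)^{m-1}}{\prod_{j=1}^m(1+\lambda/x_j)}=\sum_{j=1}^mc_j\frac{x_j}{x_j+\lambda}.$$
The numerator is a polynomial of degree at most $m-1$, bounded by $6^m$ on $[-2,-1]$. Also
$$\prod_{i\ne j}|1-x_j/x_i|\ge(j-1)!(m-j)!/(2m)^{m-1}.$$
Hence $\sum|c_j|\le C^m$. Since $x_j\le2$ and $\sum c_j=\mathcal R(0)=1$, we have for $\lambda\ge0$
$$0\le\mathcal R(\lambda)\le1,\qquad\lambda\mathcal R(\lambda)\le2/m^2,\qquad1-\mathcal R(\lambda)\le C^m\lambda .$$

Now take $\theta=1$ and $S=\tilde F\tilde F'$, so that $\sum_jc_j\sigma^2(x_j,1)=y'\mathcal R(S)y$. Write $y=u+r_d+\tilde Fh$ with $h=\Omega^{-1}g_d$. Then
$$|h|^2\le C\tau,\qquad|r_d|^2=O_p(\tau/m^2),\qquad|\tilde F'u|^2=O_p(1/(T\tau)).$$
The terms of the quadratic form satisfy
$$\begin{aligned}
(r_d+\tilde Fh)'\mathcal R(S)(r_d+\tilde Fh)&\le2|r_d|^2+4|h|^2/m^2,\\
0\le u'(I-\mathcal R(S))u&\le C^m|\tilde F'u|^2,\\
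|u'\mathcal R(S)\tilde Fh|&\le|\tilde F'u|\,|h|,\\
|u'\mathcal R(S)r_d|&\le|u'r_d|+u'(I-\mathcal R(S))u+|r_d|^2 .
\end{aligned}$$
With (6) and (7), these give
$$\sum_jc_j\sigma^2(x_j,1)=\sigma^2+O_p\big(\tau/m^2+C^mT^{-1/2}\big). \tag{15}$$

*Step 5: conclusion.* Take $m'$ to be a fixed multiple of $m$, large enough that $W^{-m'}\sum|c_j|\le m^{-2}$. By (13)–(15), outside an event of probability at most $\alpha/2$,
$$\sum_{i,j}c_i'c_j\,\hat\sigma^2(x_j,\theta_i)=\sigma^2+O_p\big(\tau/m^2+C_2^mT^{-1/2}\big),$$
where $C_2$ depends only on $s$ and $\beta$. Choose $c_1$ so that $C_2^m\le C\mathrm e^{\ell/2}$. Since $\tau\asymp \mathrm e^\ell T^{-1/2}$, the error is $O_p(\tau/\ell^2)=O_p(T^{-1/2}+\rho/\ell^2)$. ∎

**Proof of Theorem 4: lower bounds.** It suffices to exhibit two mixtures of models in the class, with $R_v^2$ constant on each, whose data laws are within total variation distance $1/4$. Then $\mathcal E$ is at least half the difference between the two values of $R_v^2$.

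*Step 1: building blocks.* For $\mathcal I$ equal to $[0,1/4]$ or $[1/4,1/2]$, the function $v$ is not constant off $\mathcal I$. Choose $\psi_0\in C_c^\infty((0,1)\setminus\mathcal I)$ with
$$|\psi_0|\le1,\qquad\langle1,\psi_0\rangle=0,\qquad c_v:=\langle v,\psi_0\rangle\ne0.$$
Split $\mathcal I$ into $d$ equal cells. Rescale to each cell a fixed two-dimensional space of smooth, compactly supported functions with integral zero. In cell $j$, choose from this space a function $\psi_j$ with
$$\langle v,\psi_j\rangle=0,\qquad|\psi_j|\le1,\qquad\|\psi_j\|^2=c_0/d,$$
where $c_0>0$ is fixed.

Let $\Pi$ be the projection on the span of $\psi_1,\dots,\psi_d$. For $r\ge0$ and $h\in L^2$,
$$\|\Pi h\|_r\le C_rd^r\|\Pi h\|,\qquad\|\Pi h\|\le C_rd^r\|h\|_{-r}. \tag{16}$$
The first bound follows by integration by parts for even integers $r$, and by Hölder's inequality in between. The second follows by duality.

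Let $\xi_t,\tilde\xi_t$ be i.i.d. with density $\cos^2(\pi x/2)$ on $[-1,1]$. The derivative of the square root of this density has squared norm $\pi^2/4$. Hence translates $p_+,p_-$ at distance $x$ satisfy
$$\int(\sqrt{p_+}-\sqrt{p_-})^2\le\pi^2x^2/4. \tag{17}$$

*Step 2: the bound $T^{-1/2}$.* Take $d=1$ and
$$f_t=1+\tfrac12\tilde\xi_t\psi_1+\tfrac14(\xi_t+\vartheta\tilde\xi_{t-1})\psi_0,\qquad 0\le\vartheta\le1.$$
This model lies in the class, with $A=\vartheta\,\psi_0\otimes\psi_1/(2c_0)$ and $R_v^2=\vartheta^2/(1+\vartheta^2)$. Condition on $(\tilde\xi_t)$ and use (17). The laws of $(f_1,\dots,f_T)$ under $\vartheta=1/2$ and $\vartheta=1/2+T^{-1/2}/10$ are then within total variation distance $\pi/20<1/4$.

*Step 3: a chain of factors.* Let $k=\lceil2\ell\rceil+10$, and let $d$ be the least multiple of $k$ with $d^{1+4s}\ge9kN^2T$. Set
$$\epsilon=\sqrt k\,d^{-s},\qquad\delta=\epsilon d^{-\beta}/k .$$
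Uniformly in $N$, we have $k=O(\ln T)$, $d^{1+4s}\asymp kN^2T$, $\delta^2\le\rho$ and $\epsilon\ln T\to0$.

Divide the cells into $k$ equal groups. For signs $\omega_1,\dots,\omega_d$, let $h_l$ be the sum of $\omega_j\psi_j$ over group $l$, so that $\|h_l\|^2=c_0/k$. Let $\zeta_t=(\zeta_{t0},\dots,\zeta_{tk})$ be i.i.d. standard Gaussian vectors. For $\iota=\pm1$, consider
$$f_t=1+\epsilon\sum_{l=1}^k(\zeta_{t,l-1}-\zeta_{tl})h_l+\tfrac14(Y_t+\tilde Y_t)\psi_0, \tag{18}$$
$$Y_t=\xi_t+\delta\zeta_{t-1,0},\qquad \tilde Y_t=\tilde\xi_t-\iota\delta\zeta_{t-1,k}.$$

To obtain densities, write $\zeta_t=\bar\zeta_t(1,\dots,1)+\zeta_t^\circ$, where $\bar\zeta_t$ is the mean of the coordinates. The two parts are independent. Replace each part by zero if one of its coordinates exceeds $\ln T$ in absolute value. They remain independent and centered, and $0\le f_t\le2$ for large $T$.

With $\alpha_l=1-(1-\iota)l/(k+1)\in[-1,1]$, we have the identity
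$$\zeta_{t0}-\iota\zeta_{tk}=\sum_{l=1}^k\alpha_l(\zeta_{t,l-1}-\zeta_{tl})+(1-\iota)\bar\zeta_t .$$
Hence (18) is a FAR with
$$A=\psi_0\otimes\frac{\delta k}{4c_0\epsilon}\sum_l\alpha_lh_l,$$
$$\varepsilon_t=\epsilon\sum_l(\zeta^\circ_{t,l-1}-\zeta^\circ_{tl})h_l+\tfrac14\big(\xi_t+\tilde\xi_t+(1-\iota)\delta\bar\zeta_{t-1}\big)\psi_0 .$$
These innovations are i.i.d., and $A^2=0$. We have $\|A\|\le C\delta k/\epsilon=Cd^{-\beta}$, so (16) gives Assumption 1(c). Assumption 1(b) follows from
$$\epsilon^2\,\mathbb E\Big(\sum_l(\zeta_{t,l-1}-\zeta_{tl})\langle h,h_l\rangle\Big)^2\le\frac{4c_0\epsilon^2}k\|\Pi h\|^2\le C\|h\|_{-s}^2.$$

Up to truncation errors of order $\delta^2/T$,
$$q=\frac{c_v^2}{16}\big(2\,\mathbb E\xi_t^2+2\delta^2\big),\qquad\sigma^2=\frac{c_v^2}{16}\Big(2\,\mathbb E\xi_t^2+\frac{(1-\iota)^2\delta^2}{k+1}\Big).$$
So the models lie in the class, and $R_v^2$ does not depend on $\omega$. Its values for $\iota=\pm1$ differ by at least a constant times
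$$\delta^2/k=d^{-2(s+\beta)}/k^2\asymp\rho/\ell^{2+a}. \tag{19}$$

*Step 4: reduction to a graph.* Draw $\omega$ uniformly. We may replace the truncation above by the rule that sets a coordinate of $\zeta_t$ to zero when its absolute value exceeds $2\ln T$. Indeed, with probability tending to one, neither rule changes any of $\zeta_0,\dots,\zeta_T$. The coordinates are now independent, and their signs are independent of their magnitudes.

Form a graph with the following vertices:

- $(t,l)$, carrying the sign of $\zeta_{tl}$;
- the cells $j$, carrying $\omega_j$;
- $o$ and $o'$, carrying $+1$ and $\iota$.

Each draw falls in a given cell with probability $1/(4d)$, whatever the latent variables. A draw of date $t$ in cell $j$ of group $l$ can be generated in three steps. First, a fair coin selects the vertex $(t,l-1)$ or $(t,l)$. Next, a sign $S$ is drawn with mean $2\epsilon\omega_j\zeta_{t,l-1}$ or $-2\epsilon\omega_j\zeta_{tl}$, respectively. Finally, the position in the cell is drawn from the density proportional to $1+S\psi_j$. We regard $S$ as an observation on an edge from $j$ to the selected vertex.

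Draws outside $\mathcal I$ can be generated from $Y_t$ and $\tilde Y_t$. Given $|Y_t|$ and $|\zeta_{t-1,0}|$, the sign of $Y_t$ is an observation on an edge from $o$ to $(t-1,0)$. Let $p_\pm$ be the densities of $\xi_t\pm\delta|\zeta_{t-1,0}|$. Averaged over $|Y_t|$, the retention probability of this edge is
$$\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\pi^2\delta^2\zeta_{t-1,0}^2 .$$
In the same way, $\tilde Y_t$ gives an edge from $o'$ to $(t-1,k)$.

Reveal the cells, the coins, and all the magnitudes $|\zeta_{tl}|,|Y_t|,|\tilde Y_t|$. These are independent of the vertex signs. Lemma 2 applies conditionally on them, and the data can be simulated from them and the edge observations.

*Step 5: counting paths.* A self-avoiding path from $o$ to $o'$ passes through $r\ge k$ cells and $r+1$ distinct vertices $(t,l)$. There are at most $T(4dT/k)^r$ possible sequences of vertices.

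Given the $|\zeta_{tl}|$, the expected number of retained edges between $(t,l)$ and a given cell is at most $N\epsilon^2\zeta_{tl}^2/(2d)$. Distinct edges use distinct draws. Each vertex $(t,l)$ on the path has two edges, and so contributes $\mathbb E\zeta_{tl}^4\le3$. The connection probability is therefore at most
$$3\pi^4T\delta^4\sum_{r\ge k}\Big(\frac{3N^2T\epsilon^4}{kd}\Big)^r\le3\pi^4\mathrm e^{2\ell}\sum_{r\ge k}3^{-r}<0.01 .$$
By Lemma 2 and Jensen's inequality, the two data laws are within total variation distance $\sqrt{0.02}+o(1)<1/4$. With (19), this proves the lower bound.

If we take $\epsilon=d^{-s}$ instead, (16) gives $\mathbb E\|f_t\|_s^2\le C$. The same argument then gives the lower bound $c\rho/\ell^{3+a}$, which justifies the remark after Corollary 5. ∎

**Proof of Theorem 6.** Fix $\mathcal T$, and take $\Lambda=\tau\,\mathrm{diag}(\lambda_k)$ with $\tau$ equal to $T^{-1/2}$ or $2T^{-1/2}$. Let $p=\lfloor T^{1/(4(s+\beta))}\rfloor$. For large $T$,
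$$p\le d,\qquad\lambda_k\le Ck^{2\beta}\ \text{ for }k\le p,\qquad|r_p|^2=o_p(T^{-1/2}).$$
The first two statements are clear if $\beta>1/4$. Otherwise they follow from $p^{1+4s}\le N_*^2T$ and $p^{1/2-2\beta}\le N_*$. The third follows from (6), since $\|g-g_p\|_\beta\to0$.

Let $\Gamma=\Lambda^{1/2}G\Lambda^{1/2}$, so that $0\le\Gamma\le I$. We claim that $\Gamma_{kk}\to_p0$ for each $k$. By (7), the matrix $F'F$, extended by zeros, converges in norm, in probability, to $\bar Q=\mathbb E(f_t\otimes f_t)$. This operator is injective on $L^2$, because $Q$ is injective on $H$. For fixed $x>0$ and large $T$,
$$\tau G_{kk}\le\big[\tau(\tau I+F'F)^{-1}\big]_{kk}\le\big[x(xI+F'F)^{-1}\big]_{kk}\to_p\big[x(xI+\bar Q)^{-1}\big]_{kk}.$$
The limit tends to zero with $x$. Since $\Gamma_{kk}=\lambda_k\tau G_{kk}$ and $\lambda_k\le1+\sqrt k\ln k$, the claim follows.

For any vector $h$ and integer $j$,
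$$h'\Gamma h\le2|h|^2\sum_{k\le j}\Gamma_{kk}+2\sum_{k>j}h_k^2 .$$
We apply this to three kinds of vector, letting first $T\to\infty$ and then $j\to\infty$. For $\mathrm{diag}(\lambda_k^{1/2})g_p$, the tail sum is at most $C\sum_{k>j}k^{2\beta}\langle g,\phi_k\rangle^2$. For $\sqrt n\,\mathrm{diag}(\lambda_k^{-1/2})F'u$, its expectation is at most $C\sum_{k>j}\mathbb E\langle f_t,\phi_k\rangle^2$. The same bound holds for the sum over the rows of $F\,\mathrm{diag}(\lambda_k^{-1/2})$. We obtain
$$g_p'\Lambda G\Lambda g_p=o_p(\tau),\qquad u'FGF'u=o_p(\tau),\qquad\|FG\|_{\rm HS}^2=o_p(\tau^{-2}).$$

Moreover, $\|G\|_{\rm HS}^2\le\tau^{-2}\sum_k\lambda_k^{-2}(\Gamma^2)_{kk}$ and $\Gamma^2\le\Gamma$. By dominated convergence,
$$\frac{\nu^2\|G\|_{\rm HS}^2}n\le C\sum_{k\le d}\frac{\Gamma_{kk}}{(2+\sqrt k\ln k)^2}\to_p0.$$
Thus $\gamma\to_p0$. By (9), $z'Gz=o_p(\tau)$ and $\|b-g\|\to_p0$. Now (6), (8) and Theorem 3 give
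$$\hat\sigma_\Lambda^2=|u|^2+V+g_p'\Lambda g_p+o_p(T^{-1/2}).$$

Let $V^*=n^{-1}\sum_{t\in\mathcal T}\eta_{1t}\eta_{2t}-|u|^2$. Given $(f_t)$, the difference $V-V^*$ is a sum of independent centered terms. Since $\mathbb E(\hat f_{it}(h)^2\mid f)\le M\|h\|^2$ and the halves are independent, its conditional variance is at most $C(1+|b|^2)\|b-g\|^2/n$. So $V$ may be replaced by $V^*$. The term $g_p'\Lambda g_p$ is linear in $\Lambda$, and cancels in $2\hat\sigma_\Lambda^2-\hat\sigma_{2\Lambda}^2$. Averaging over the two sets $\mathcal T$ proves (3).

It remains to treat the sample averages in (3), $\hat q$ and $\hat R_{v,j}^2$. Their summands are half-sample means, or products of linear combinations of such means from different halves. They are square integrable. Their conditional means given $(f_t)$ are polynomials of degree at most two in finitely many linear functionals of $f_{t-1}$ and $f_t$.

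For fixed $N$, any centered linear combination $Z_t$ of the summands is stationary and ergodic. Let $\mathcal F_0$ be generated by the innovations and draws up to date 0. For $t\ge2$, the $L^2$ norm of $\mathbb E(Z_t\mid\mathcal F_0)$ is $O(\|A^{t-1}\|)$. For a stationary ergodic sequence, summability of these norms implies the functional central limit theorem (Billingsley, 1999, Theorem 19.1).

If $N\to\infty$, replacing $\hat f_{it}(h)$ by $\langle h,f_t\rangle$ changes each average by a conditionally centered term with variance $O(1/(NT))$. The same theorem then applies to the averages of the true densities.

The covariance matrix of the first $j$ moments is nonsingular, since $Q$ is injective. The delta method gives joint normality. The expansions hold on each block, and the independent increments of Brownian motion give asymptotic independence across blocks. ∎

**Proof of Theorem 7.** We use the building blocks in the proof of the lower bounds of Theorem 4, with $d$ a power of two. Let $h_1,\dots,h_d$ be the combinations of $\psi_1,\dots,\psi_d$ given by the rows of a Hadamard matrix. They are orthogonal, with $|h_j|\le1$ and $\|h_j\|^2=c_0$.

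Let $(J_t)$ be i.i.d. uniform on $\{1,\dots,d\}$, and let $(\zeta_t)$ be independent uniform signs. Put $\epsilon=d^{-s}$ and $\delta=\epsilon d^{-\beta-1/2}$. For $\omega\in\{\pm1\}^d$, let
$$f_t=1+\tfrac14\epsilon\zeta_th_{J_t}+\tfrac14\big(\xi_t+\delta\omega_{J_{t-1}}\zeta_{t-1}\big)\psi_0 .$$
This is a FAR with $A=(\delta/c_0\epsilon)\,\psi_0\otimes\sum_j\omega_jh_j$, and it lies in the class by (16).

Reveal $(\xi_t)$ and which draws lie in $\mathcal I$. Group the draws $x$ in $\mathcal I$ at date $t-1$ with the draws $\tilde x$ outside $\mathcal I$ at date $t$. The groups are independent. Relative to the uniform law, each has density
$$\frac1{2d}\sum_{j=1}^d\sum_{\zeta=\pm1}\prod_x\Big(1+\frac{\epsilon\zeta h_j(x)}4\Big)\prod_{\tilde x}\Big(1+\frac{(\xi_t+\delta\omega_j\zeta)\psi_0(\tilde x)}4\Big)\ge4^{-N}.$$
Flipping $\omega_j$ changes the second product in term $j$ by an odd function of $\zeta$ of size $O(\delta)$. The first product is $1+O(\epsilon)$. The density therefore changes by $O(\epsilon\delta/d)$, and the Kullback–Leibler divergence between the two data laws is at most
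$$CT\epsilon^2\delta^2/d^2=CTd^{-3-4s-2\beta}.$$
Choose $d\asymp T^{1/(3+4s+2\beta)}$ so that this is at most $1/2$.

The loss is at least
$$\frac{\epsilon^2}{16d}\sum_{j=1}^d\Big(\langle\hat g,h_j\rangle-\frac{c_v\delta\omega_j}\epsilon\Big)^2.$$
Draw $\omega$ uniformly. By Pinsker's inequality, the sign of $c_v\langle\hat g,h_j\rangle$ differs from $\omega_j$ with probability at least $1/4$. The expected loss is thus at least $c_v^2\delta^2/64$, which has the stated order. ∎
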